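# Policy Search on Unknown Linear Plants Has Polynomial Query Complexity for Coercive Convex Closed-Loop Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of linear output-feedback controllers for an unknown linear plant from cost values alone. The criterion is also unknown. We assume that it is convex and locally Lipschitz in the closed-loop map and has bounded sublevel sets. On a finite horizon, we find an $\epsilon$-optimal linear policy from any initial policy. The number of cost evaluations is polynomial in the horizon, the numbers of inputs and outputs, and the *logarithms* of $1/\epsilon$ and of the problem constants. On the infinite horizon, the same holds from a stabilizing initial policy, with the settling time of a benchmark controller in place of the horizon. These results need evaluations accurate to logarithmically many digits in the same parameters. With a two-point stochastic oracle, a policy gradient variant needs $\tilde O(\epsilon^{-2})$ samples, with polynomial dependence on the constants. Finally, we convert a time-invariant policy with a bounded response over a long finite horizon into a stabilizing one, without a model. As a consequence, output-feedback $\mathcal H_\infty$ control with nonsingular weights can be solved from cost values, with polylogarithmic dependence on $1/\epsilon$ and no stabilizing initialization.

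## 1. Introduction

The appeal of model-free policy search is that one procedure could serve every plant and every design criterion. Its theory has so far advanced one benchmark at a time. The linear quadratic regulator (LQR) is coercive and gradient dominated [4]. Partial observations introduce suboptimal stationary points [8], and worst-case criteria make the cost nonsmooth [9].

Zhang and Başar [1] argued that the favorable landscape of LQR is exceptional, and that learning algorithms should instead use structure common to all control problems. Their receding-horizon policy gradient (RHPG) method uses causality and dynamic programming, and it needs no stabilizing initial policy. Its subproblems are easy because the cost is an expected sum of quadratic stage costs. Worst-case gains, risk measures and mixed specifications do not have that form. When the plant is known, all of these are convex problems in the closed-loop map [13], but the change of variables requires the plant. This leaves the question behind [1]: is there a structure, common to these criteria, that an algorithm can use without a model?

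We show that there is. Write a controller as a linear equation $\Theta\,(u,y)=0$ on input–output signals, and update it by right multiplication, $\Theta\mapsto\Theta(I+rZ)$. Then *one fixed multiplier $Z$ is a descent direction at every suboptimal policy*, with a rate at least the optimality gap. That multiplier is the optimal closed-loop map. Each derivative measurement, wherever it is taken, therefore gives a linear inequality on the same unknown.

Under Assumption 2.1 (convexity, a local Lipschitz bound, and a bounded sublevel set), we obtain the following results.

- A cutting-plane method reaches accuracy $\epsilon$ with a number of evaluations that is polylogarithmic in $1/\epsilon$ and in the problem constants (Theorem 3.2).
- A two-point stochastic policy gradient (PG) method attains the $\tilde O(\epsilon^{-2})$ rate of nonsmooth convex optimization (Theorem 3.3).
- A least-squares computation turns a good time-invariant policy for a long finite horizon into a stabilizing one (Theorem 3.4). This removes the initialization requirement for $\mathcal H_\infty$ output feedback with nonsingular weights (Corollary 3.5).

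### 1.1 Literature Review

For LQR, sample complexities are given in [4], [5], [7], and [6] obtains logarithmic dependence on $1/\epsilon$ from two-point evaluations. RHPG was developed for LQR and Kalman filtering in [1], [2]. Its error analysis was corrected and sharpened in [3]. Finite-horizon output feedback is treated in [14], and [22] removes the stabilizing initialization by discounting. All of these works concern quadratic costs.

For state-feedback $\mathcal H_\infty$ control, Guo and Hu [9] prove asymptotic global convergence, with finite-time bounds for approximate stationarity. The derivative-free bounds of [10] also concern stationarity. For dynamic output feedback, nondegenerate stationary points are globally optimal [11], and algorithmic optimality guarantees are studied in the recent preprint [12].

More generally, a convex reparametrization implies gradient dominance [15]. It gives an $\tilde O(\epsilon^{-3})$ bound for stochastic subgradient methods [16]. These arguments use a descent direction that depends on the current policy. Ours does not, which is what makes cutting planes possible. We know of no earlier model-free bound that is polylogarithmic in $1/\epsilon$ for general convex criteria, or for $\mathcal H_\infty$ output feedback.

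Several ingredients are borrowed. Describing a feedback loop as a projection onto the graph of the plant is classical [17]. Searching over transformations of a decision is the idea behind $\Phi$-regret minimization [18]. Descent directions for nonsmooth functions have been found by cutting planes [19] and by online learning [20], with local stationarity as the conclusion. Our subgradient estimate follows [21].

### 1.2 Notations

A *causal operator* on a horizon $N\le\infty$ is a block lower triangular matrix indexed by $0\le t<N$. A square causal operator has a causal inverse exactly when its diagonal blocks are invertible. A time-invariant causal operator is written $X=\sum_t X_tz^{-t}$, and $t$ is called the lag. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Throughout, $\epsilon,\delta\in(0,1]$.

## 2. Preliminaries

### 2.1 Policies and Closed Loops

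Consider the unknown system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$
with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $d:=m+p$. Let $G$ be the strictly causal map from $u$ to $y$ when $x_0,w,v$ vanish. It need not be stable. Set
$$\Gamma:=\begin{bmatrix}I\\ G\end{bmatrix}.$$

We treat three settings together.

1. *Finite horizon, time-varying.* All causal operators are allowed, and the norm is the spectral norm.
2. *Finite horizon, time-invariant.* The plant and all operators are time-invariant, with the same norm.
3. *Infinite horizon.* The plant and all operators are time-invariant. The norm is either the $\ell_2$-induced ($\mathcal H_\infty$) norm or the $\ell_\infty$-induced norm.

In each setting, the causal operators with $d\times d$ blocks and finite norm form a Banach algebra $\mathcal A$.

A *policy* is a causal operator $\Theta=[V,\,-U]$ with $V$ invertible. It stands for the equation $Vu=Uy$, that is, for the controller $K=V^{-1}U$. On the infinite horizon, our policies have finitely many lags. The *closed loop* of $\Theta$ is
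$$\Pi_\Theta:=\Gamma(\Theta\Gamma)^{-1}\Theta=\begin{bmatrix}I\\ G\end{bmatrix}(I-KG)^{-1}\,[I,\,-K].$$
We call $\Theta$ *admissible* if $\Pi_\Theta\in\mathcal A$. On a finite horizon this is automatic. On the infinite horizon it says that $K$ stabilizes $G$.

Admissible closed loops belong to the affine space
$$\mathcal C:=\{\Gamma\bar\Theta\in\mathcal A:\ \bar\Theta\text{ causal},\ \bar\Theta\Gamma=I\}.$$
If $y^0$ is the output under zero input, the closed-loop signals are $(u,y)=(I-\Pi_\Theta)(0,y^0)$. Hence the whole trajectory is affine in $\Pi_\Theta$.

### 2.2 Criteria and Oracles

The cost is $J(\Theta):=\varphi(\Pi_\Theta)$ for an unknown $\varphi:\mathcal C\to\mathbb R$, and $J:=+\infty$ for inadmissible $\Theta$. We are given an admissible $\Theta_0$ and write $J_0:=J(\Theta_0)$. On a finite horizon, one may take the zero controller $\Theta_0=[I,0]$.

**Assumption 2.1.** The following hold for known $\kappa,\tau\ge1$.

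- **(A1)** Every $\Pi\in\mathcal C$ with $\varphi(\Pi)\le J_0+1$ satisfies $\|\Pi\|\le\kappa$.
- **(A2)** $\varphi$ is convex, and it is $\kappa$-Lipschitz on $\{\Pi\in\mathcal C:\|\Pi\|\le\kappa+1\}$.
- **(A3)** On the infinite horizon, there is an unknown *benchmark* $\Pi^\circ\in\mathcal C$ with $\varphi(\Pi^\circ)\le J_0$ and $\|\Pi^\circ_t\|\le\kappa e^{-t/\tau}$.

On a finite horizon, the benchmark $\Pi^\circ$ is a minimizer of $\varphi$. In all settings we write $J^\circ:=\varphi(\Pi^\circ)$, so that $\|\Pi^\circ\|\le\kappa$ and $0\le J_0-J^\circ\le2\kappa^2$.

On a finite horizon, every coercive convex $\varphi$ satisfies the assumption for some $\kappa$. Expectations, worst cases and convex risk measures of convex trajectory costs are all convex in $\Pi$. On the infinite horizon, every finite-order stabilizing controller satisfies the decay bound for some $\kappa,\tau$. In particular, the benchmark can be an optimal controller whenever one of finite order exists.

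We consider two oracles.

- The *clipped value oracle of accuracy $\eta$* returns $\hat J(\Theta)$ within $\eta$ of $\min\{J(\Theta),J_0+1\}$. For a costly or destabilizing policy, it reveals only that the cost is too high.
- The *two-point oracle* draws a fresh $\xi$ and returns $J(\Theta;\xi)=\varphi(\Pi_\Theta;\xi)$ for two chosen policies. Here $\mathbb E\,\varphi(\cdot;\xi)=\varphi$, and $\mathbb E|\varphi(\Pi;\xi)-\varphi(\Pi';\xi)|^2\le\kappa^2\|\Pi-\Pi'\|^2$ on the ball in (A2).

## 3. Multiplicative Policy Search

### 3.1 A Descent Direction Shared by All Policies

Any $\Pi,\Pi'\in\mathcal C$ satisfy $\Pi\Pi'=\Pi'$, because $\bar\Theta\Gamma=I$. Therefore
$$\Pi\,\Pi^\circ\,(I-\Pi)=\Pi^\circ-\Pi\qquad\text{for all }\Pi\in\mathcal C.\tag{3.1}$$
As the next lemma shows, the update $\Theta\mapsto\Theta(I+rZ)$ changes the closed loop by $r\,\Pi Z(I-\Pi)$ to first order. By (3.1), the choice $Z=\Pi^\circ$ moves every closed loop straight toward $\Pi^\circ$.

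**Lemma 3.1.** *Let Assumption 2.1 hold, let $J(\Theta)\le J_0+1$, and write $\Pi=\Pi_\Theta$. Let $R\ge\kappa$ and $0<r\le1/(4\kappa^2R)$. For $Z\in\mathcal A$ with $\|Z\|\le R$, define*
$$\psi_\Theta(Z):=\frac{\varphi\big(\Pi+r\,\Pi Z(I-\Pi)\big)-\varphi(\Pi)}{r}.$$
*With $L:=2\kappa^3$ and $M:=3\kappa^4R^2$, the following hold.*

1. *$\psi_\Theta$ is convex and $L$-Lipschitz.*
2. *$\psi_\Theta(\Pi^\circ)\le J^\circ-J(\Theta)$.*
3. *$\Theta(I+rZ)$ is admissible, and $\big|J(\Theta(I+rZ))-J(\Theta)-r\psi_\Theta(Z)\big|\le Mr^2$.*

The proof is in §A.1. Part 3 lets us evaluate $\psi_\Theta$ without knowing the plant. Part 2 says that the convex functions of all policies worse than the benchmark are negative at one common point.

### 3.2 Algorithm Design

We search for that point in a finite-dimensional space. Every $\Pi\in\mathcal C$ has diagonal blocks of the form $\begin{bmatrix}I&*\\0&0\end{bmatrix}$. Let $E$ be block diagonal with blocks $\operatorname{diag}(I_m,0)$.

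Let $Z_1,\dots,Z_D$ be the coordinate operators for the starred entries and for all entries at positive lags. In the time-invariant settings, each entry is repeated along its lag. On the infinite horizon, we keep only the lags below
$$\ell:=\lceil\tau\log(128\kappa^4d^2\tau/\epsilon)\rceil .$$
Thus $D\le d^2N^2$, $D\le d^2N$ and $D\le d^2\ell$ in the three settings, respectively. Define
$$Z(a):=E+\sum_ia_iZ_i,\qquad \mathcal B:=[-2\kappa,2\kappa]^D,\qquad R:=4\kappa D.$$
Each $Z_i$ has norm one, so $\|Z(a)\|\le R$ on $[-3\kappa,3\kappa]^D$.

Let $a^\circ\in[-\kappa,\kappa]^D$ collect the retained entries of $\Pi^\circ$. On a finite horizon $Z(a^\circ)=\Pi^\circ$. Otherwise the discarded lags have norm at most $2d^2\kappa\tau e^{-\ell/\tau}$. In all cases, Lemma 3.1 gives
$$\psi_\Theta(Z(a^\circ))\le J^\circ-J(\Theta)+\epsilon/32.\tag{3.2}$$

Let $X:=2\kappa D/(\epsilon\delta)$ and $\Lambda:=\log X$. For sufficiently large absolute constants $c_1$ and then $c_2$, set $\sigma:=X^{-c_1}$ and $r:=2^{-\lceil c_2\log_2X\rceil}$. Let $\exp_q$ be the Taylor polynomial of the exponential, with the degree $q$ specified in §A.2.

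> **Algorithm 1: Multiplicative Policy Search**
>
> Set $\Theta\leftarrow\Theta_0$. For $\theta=\kappa^2/8,\ \kappa^2/16,\dots$, ending with the first $\theta\le\epsilon/8$, perform $\Theta\leftarrow\text{Improve}(\Theta,\theta)$ sixteen times. Return $\Theta$.
>
> **Improve$(\Theta,\theta)$.** Set $j:=\hat J(\Theta)$ and $\nu:=\theta/(LD)$. Let $\mathcal E\subset\mathbb R^D$ be the ball of radius $2\kappa\sqrt D$ about $0$. Repeat the following $T:=\lfloor2D(D+1)\log(2\kappa\sqrt D/\nu)\rfloor+1$ times.
>
> 1. Let $a$ be the center of $\mathcal E$. If $a\notin\mathcal B$, let $g$ be the outward normal of a violated face and go to Step 5.
> 2. For $s\in\{0,r,2r,\dots,1\}$, let $\Theta[s]:=\Theta\exp_q(sZ(a))$. Call $s$ *good* if $\hat J(\Theta[s])\le j-\theta s$. Values are queried on demand and stored, with $\hat J(\Theta[0]):=j$.
> 3. If $1$ is good, return $\Theta[1]$. Otherwise, find by bisection a good $s$ such that $s+r$ is not good. If $\hat J(\Theta[s])\le j-\theta$, return $\Theta[s]$.
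> 4. Draw $a'$ uniformly from $a+[-\nu/2,\nu/2]^D$. For each $i$, set
> $$g_i:=\frac{\hat J\big(\Theta[s](I+rZ(a'+\sigma e_i))\big)-\hat J\big(\Theta[s](I+rZ(a'))\big)}{r\sigma}.$$
> 5. Replace $\mathcal E$ by the minimum-volume ellipsoid containing $\{b\in\mathcal E:\langle g,b-a\rangle\le0\}$.
>
> If no policy has been returned, return $\Theta$.

The algorithm follows a candidate multiplier for one unit of time. If the cost does not fall enough, it locates a policy on the curve at which the candidate fails. A subgradient at that policy separates the candidate from $a^\circ$, however far the policy is from the current iterate.

**Theorem 3.2.** *Let Assumption 2.1 hold, and use the clipped value oracle with accuracy $\eta\le r^2=X^{-O(1)}$. Algorithm 1 makes*
$$O\big(D^2\Lambda^2(D+\Lambda)\big)$$
*queries, and the costs of its iterates never increase. With probability at least $1-\delta$, it returns an admissible policy with $J(\Theta)\le J^\circ+\epsilon$.*

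*On a finite horizon, it uses $\operatorname{poly}(D,\Lambda)$ real arithmetic operations. On the infinite horizon, it adds $O(\ell\Lambda(\kappa D+\Lambda))$ lags to $\Theta_0$, and the operation count is polynomial in $D$, $\Lambda$, $\kappa$ and the number of lags of $\Theta_0$.*

The proof is in §A.2. The state dimension enters only through $\kappa$ and $\tau$. For an unstable plant on a finite horizon, $\kappa$ may be exponential in $N$, and the bound remains polynomial in $N$.

### 3.3 PG Update and Sample Complexity

With the two-point oracle, we replace cutting planes by projected gradient steps. Start from $\Theta_0$ and $a_0=0$. At step $k$, draw $\upsilon_k$ uniformly from the unit sphere of $\mathbb R^D$. Query $\Theta_k^\pm:=\Theta_k(I+rZ(a_k\pm\sqrt r\,\upsilon_k))$, and set
$$\begin{aligned}
g_k&=\frac{D}{2r^{3/2}}\big[J(\Theta_k^+;\xi_k)-J(\Theta_k^-;\xi_k)\big]\upsilon_k,\\
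a_{k+1}&=\operatorname{proj}_{\mathcal B}(a_k-\sqrt r\,g_k),\qquad \Theta_{k+1}=\Theta_k(I+rZ(a_k)).
\end{aligned}\tag{3.3}$$
This is a PG method with momentum, in which the momentum acts by multiplication.

**Theorem 3.3.** *Let Assumption 2.1 hold, and use the two-point oracle. Set $\vartheta:=\log(8\kappa^2/\epsilon)$ and $\sqrt r:=\epsilon\delta/(\vartheta(2\kappa D)^{c})$ for a sufficiently large absolute constant $c$. Run (3.3) for*
$$T=\lceil\vartheta/r\rceil=O\big((2\kappa D)^{2c}\,\vartheta^3\,\delta^{-2}\epsilon^{-2}\big)$$
*steps. With probability at least $1-\delta$, every queried policy is admissible and $J(\Theta_T)\le J^\circ+\epsilon$.*

The proof is in §A.3. The rate $\epsilon^{-2}$ is the minimax rate of two-point stochastic convex optimization [25], which is the case $G=0$.

### 3.4 From a Finite Horizon to a Stabilizing Policy

RHPG obtains a stabilizing gain from a long finite-horizon problem because the Riccati recursion converges. We have no such recursion here. Moreover, a controller may itself be unstable, so its impulse response cannot simply be truncated. The next theorem supplies a replacement. Write $X^\gamma:=\sum_t\gamma^tX_tz^{-t}$, and let $\equiv$ denote equality at all lags below $N$.

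**Theorem 3.4.** *Let the plant be time-invariant and let $\beta\ge1$. Suppose some stable closed loop $\Pi^\circ$ satisfies $\sum_t(1+t)\|\Pi^\circ_t\|\le\beta$. Let $N\ge c_0m\beta^{24}$ be even, where $c_0$ is an absolute constant. Let $K$ be any time-invariant controller whose closed loop $\Pi$ satisfies $\sum_{t<N}\|\Pi_t\|^2\le\beta^2$.*

*Set $\gamma:=1-1/(16\beta^4)$, and let $\Theta=[V,-U]=\sum_{t<N}\Theta_tz^{-t}$ solve*
$$\min\ \sum_{t<N}\|\Theta_t\|_F^2\quad\text{subject to}\quad V_0=I,\quad U\equiv VK^\gamma.\tag{3.4}$$
*Then $\Theta$ is stabilizing, and $\|\Pi_\Theta\|_{\mathcal H_\infty}\le8\beta^4$.*

The proof is in §A.4. Problem (3.4) is a least-squares problem that involves only the controller.

We now specialize to $\mathcal H_\infty$ control of a time-invariant plant $(A,B,C)$ with $x_0=0$. Let $\Phi$ be the closed-loop map from $(w,v)$ to $(x,u)$, and let $W$ be an invertible weight matrix. For $N\le\infty$, let $J_N$ be the $\ell_2$-induced norm of $W\Phi$ on horizon $N$.

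**Corollary 3.5.** *Let $\kappa_0,\tau\ge1$ be known. Suppose that $A$, $B$, $C$, $W$ and $W^{-1}$ have norm at most $\kappa_0$, and that some unknown controller $K^\circ$ has $\|\Phi^\circ_t\|\le\kappa_0e^{-t/\tau}$ for all $t$. Starting from the zero controller, one can find, with probability at least $1-\delta$, a finite-order stabilizing controller $K$ with*
$$J_\infty(K)\le J_\infty(K^\circ)+\epsilon.$$
*The method evaluates only $J_\infty$ and $J_N$ for one finite $N$. This $N$, the number of evaluations, the digits of accuracy they need, the operation count and the controller order are all $\operatorname{poly}(d,\kappa_0,\tau,\log\frac{2}{\epsilon\delta})$.*

The proof is in §A.5.

## 4. Discussions

### 4.1 The Plant Need Not Be Identifiable

Theorem 3.2 covers cases in which the oracle does not determine the plant. On a finite horizon, take $J=\|Q\|_F^2$ with $Q=K(I-GK)^{-1}$. For another plant $G'$ and $Q'=K(I-G'K)^{-1}$, we have
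$$Q=Q'\big(I-(G-G')Q'\big)^{-1}.$$
If $G'$ is close to $G$, then $J$ is convex in $Q'$ on a ball whose interior contains $\{J\le J_0+1\}$. A convex extension from this ball is a criterion for $G'$ with exactly the same clipped oracle.

### 4.2 Limitations

Optimality is among linear controllers, and the returned controller may have higher order than the plant. The line search in Algorithm 1 may query destabilizing policies, although its iterates are always admissible. On the infinite horizon, (A1) requires the criterion to bound an induced norm, so an $\mathcal H_2$ cost alone is not covered. Theorem 3.3 and Corollary 3.5 depend polynomially on the problem constants, with large exponents that we have not optimized.

## 5. Conclusion

All closed loops of a linear plant are projections with a common range. As a result, a single multiplier is a descent direction at every suboptimal policy, and it can be learned from cost values. For coercive convex criteria, this gives model-free policy search the dependence on accuracy known from convex optimization, up to logarithmic factors. For $\mathcal H_\infty$ output feedback with nonsingular weights, a finite-horizon stage also removes the need for a stabilizing initial policy, as RHPG does for LQR.

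## Appendix

### A.1 Proof of Lemma 3.1

Write $\Pi=\Gamma\bar\Theta$ with $\bar\Theta=(\Theta\Gamma)^{-1}\Theta$. By (A1), $\|\Pi\|\le\kappa$ and $\|I-\Pi\|\le2\kappa$.

Since $(I-\Pi)\Gamma=0$, the point
$$\Pi+r\,\Pi Z(I-\Pi)=\Gamma\big(\bar\Theta+r\bar\Theta Z(I-\Pi)\big)$$
belongs to $\mathcal C$. Its distance from $\Pi$ is at most $2\kappa^2Rr\le1/2$. Part 1 now follows from (A2).

By (3.1), for $Z=\Pi^\circ$ this point equals $(1-r)\Pi+r\Pi^\circ$. Convexity gives Part 2.

For Part 3, note that $\|r\Pi Z\|\le1/4$. Hence $I+r\Pi Z$ has an inverse in $\mathcal A$ of norm at most $4/3$. It follows that $I+r\bar\Theta Z\Gamma$ has the causal inverse $I-r\bar\Theta Z(I+r\Pi Z)^{-1}\Gamma$. Therefore $\Theta':=\Theta(I+rZ)$ is a policy, and
$$\Pi_{\Theta'}=\Gamma(I+r\bar\Theta Z\Gamma)^{-1}\bar\Theta(I+rZ)=(I+r\Pi Z)^{-1}\Pi(I+rZ).$$
Subtracting $\Pi$ gives
$$\Pi_{\Theta'}-\Pi=(I+r\Pi Z)^{-1}\,r\,\Pi Z(I-\Pi).$$
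Thus $\Theta'$ is admissible, $\|\Pi_{\Theta'}\|\le\kappa+1$, and
$$\|\Pi_{\Theta'}-\Pi-r\,\Pi Z(I-\Pi)\|\le\tfrac43(r\kappa R)^2\cdot2\kappa\le3\kappa^3R^2r^2.\tag{A.1}$$
Applying (A2) completes the proof. ∎

### A.2 Proof of Theorem 3.2

We always have $\epsilon/16\le\theta\le\kappa^2/8$, and hence $\nu\le1/16$. The quantities $L,M,R,1/\theta,1/\nu$ and the total number of cuts are at most $X^{O(1)}$, with exponents independent of $c_1,c_2$. Each smallness condition below is therefore met by choosing first $c_1$ and then $c_2$ large enough.

**The Taylor degree.** Choose $q$ so that, for every $Z=Z(a)$ with $a\in\mathcal B$ and every $s\in[0,1]$,
$$\exp_q(sZ)=e^{sZ}(I+F_s),\qquad\|F_s\|\le r^2.$$
We have $\|F_s\|\le e^R\sum_{k>q}R^k/k!\le2^{-q}e^{3R}$, so $q=O(R+\Lambda)$ suffices.

On a finite horizon, causality gives another bound. In the ordering $y_0,u_0,y_1,u_1,\dots$, the operator $E$ is diagonal and $Z-E$ is strictly block triangular. In the expansion of $Z^k$, every product with at least $2N$ factors $Z-E$ vanishes. Hence $\|Z^k\|\le2^kR^{2N}$ and $\|F_s\|\le2^{-q}e^6R^{4N}$. There we take $q=O(N\Lambda)$.

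All these operators commute, so $\Theta[s+r]=\Theta[s](I+rZ')$ with
$$I+rZ'=e^{rZ}(I+F_s)^{-1}(I+F_{s+r}).$$
Expanding the right side gives
$$\|Z'-Z\|\le r(R^2+4)\le2rR^2.\tag{A.2}$$
Since $\|Z\|\le R-1$, we also have $\|Z'\|\le R$.

**Monotonicity.** Suppose $J(\Theta)\le J_0$. A policy returned in Step 3 has measured value at most $j-\theta$. Its cost is therefore at most $J(\Theta)-\theta+2\eta\le J(\Theta)-\theta/2$. By induction, all iterates are admissible and their costs never increase.

**Each cut keeps a cube around $a^\circ$.** Consider a call with $J(\Theta)-J^\circ\ge8\theta$. Let $\mathcal N:=a^\circ+[-\nu,\nu]^D$. Since $\mathcal N\subset\mathcal B$, the cuts from Step 1 keep $\mathcal N$.

Suppose Step 4 is reached. Since $s$ is good, $J(\Theta[s])\le J_0+2\eta$, and Lemma 3.1 applies at $\Theta[s]$. Every policy $\Theta[s](I+rY)$ with $\|Y\|\le R$ costs at most $J_0+2\eta+rLR+Mr^2\le J_0+1$. None of these values is clipped.

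Put $h(b):=\psi_{\Theta[s]}(Z(b))$. This function is convex on $[-3\kappa,3\kappa]^D$ and $L$-Lipschitz in the $\ell_1$ norm.

Since $s+r$ is not good, $\hat J(\Theta[s+r])-\hat J(\Theta[s])>-\theta r$. Lemma 3.1 and (A.2) yield
$$h(a)\ge-\theta-2\eta/r-Mr-2LR^2r\ge-2\theta.$$
Since $\Theta[s]$ was not returned, $J(\Theta[s])\ge J(\Theta)-\theta-2\eta$. By (3.2),
$$h(a^\circ)\le-7\theta+2\eta+\epsilon/32\le-6\theta.$$
As $LD\nu=\theta$, it follows that $h\le-5\theta$ on $\mathcal N$ and $h(a')\ge-5\theta/2$.

Almost surely $h$ is differentiable at $a'$, and $\|\nabla h(a')\|_\infty\le L$. For $b\in\mathcal N$, convexity gives
$$\langle\nabla h(a'),b-a\rangle\le h(b)-h(a')+LD\nu/2\le-2\theta.\tag{A.3}$$

We next compare $g$ with $\nabla h(a')$. Let $\tilde g_i:=(h(a'+\sigma e_i)-h(a'))/\sigma$. By Lemma 3.1,
$$\|g-\tilde g\|_1\le2D(Mr+\eta/r)/\sigma\le\theta/(8\kappa).$$
By convexity, almost surely
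$$0\le\tilde g_i-\partial_ih(a')\le\partial_ih(a'+\sigma e_i)-\partial_ih(a').$$
Average the right side over $a'_i$, which is uniform on an interval of length $\nu$. The two integrals cancel except on two intervals of length $\sigma$, so the mean is at most $2L\sigma/\nu$. Markov's inequality gives
$$\mathbb P\big(\|\tilde g-\nabla h(a')\|_1>\theta/(8\kappa)\big)\le16\kappa DL\sigma/(\nu\theta).$$
By a union bound, with probability at least $1-\delta$ we have $\|g-\nabla h(a')\|_1\le\theta/(4\kappa)$ at every such step of the run. We work on this event. Since $\|b-a\|_\infty\le4\kappa$, (A.3) gives $\langle g,b-a\rangle\le-\theta$ on $\mathcal N$. Thus $g\ne0$, and the cut keeps $\mathcal N$.

**Progress.** A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2D+2)}$ [23]. After $T$ cuts, the volume would be at most
$$(4\kappa\sqrt D)^De^{-T/(2D+2)}<(2\nu)^D=\operatorname{vol}\mathcal N.$$
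This is impossible. The call therefore returns in Step 3 and lowers the cost by at least $\theta/2$.

Consequently, sixteen calls turn the bound $J(\Theta)-J^\circ\le16\theta$ into $J(\Theta)-J^\circ\le8\theta$. The first bound holds initially, because $J_0-J^\circ\le2\kappa^2$. By induction over the values of $\theta$, the final gap is at most $\epsilon$.

**Complexity.** There are $O(\Lambda)$ calls, $O(D^2\Lambda)$ cuts per call and $O(D+\Lambda)$ queries per cut. Forming a query takes $O(q)$ operator products. On the infinite horizon, each call adds at most $q\ell$ lags. The stated bounds follow. ∎

### A.3 Proof of Theorem 3.3

Let $\mathsf p$ denote bounds of the form $(2\kappa D)^{O(1)}$, with exponents independent of $c$. Put $\Delta_k:=J(\Theta_k)-J^\circ$ and $h_k(b):=\psi_{\Theta_k}(Z(b))$. Let $\mathbb E_k$ condition on the past. Let $k^*$ be the first $k$ with $J(\Theta_k)>J_0+1$.

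Fix $k<k^*$. By Lemma 3.1, $\Theta_k^\pm$ and $\Theta_{k+1}$ are admissible. By (A.1), the closed loops of $\Theta_k^+$ and $\Theta_k^-$ differ by at most $\mathsf p\,r^{3/2}$. Hence $\mathbb E_k\|g_k\|^2\le\mathsf p$.

Let $\bar h_k(b)$ be the average of $h_k$ over the Euclidean ball of radius $\sqrt r$ about $b$. On $\mathcal B$ it is convex and within $\mathsf p\sqrt r$ of $h_k$. Its gradient is [24]
$$\nabla\bar h_k(b)=\frac{D}{\sqrt r}\,\mathbb E\big[h_k(b+\sqrt r\,\upsilon)\,\upsilon\big].$$
Part 3 of Lemma 3.1 then gives $\|\mathbb E_kg_k-\nabla\bar h_k(a_k)\|\le DM\sqrt r$. Using convexity and (3.2),
$$h_k(a_k)\le-\Delta_k+\epsilon/32+\langle\mathbb E_kg_k,a_k-a^\circ\rangle+\mathsf p\sqrt r.$$
We also have $\Delta_{k+1}\le\Delta_k+rh_k(a_k)+Mr^2$ and
$$\|a_{k+1}-a^\circ\|^2\le\|a_k-a^\circ\|^2-2\sqrt r\,\langle g_k,a_k-a^\circ\rangle+r\|g_k\|^2.$$

Define $Y_k:=\Delta_k+\frac{\sqrt r}{2}\|a_k-a^\circ\|^2$, so that $\Delta_k\le Y_k\le\Delta_k+\mathsf p\sqrt r$. The last three inequalities combine to
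$$Y_{k+1}\le(1-r)Y_k+r(\epsilon/32+\mathsf p\sqrt r)+n_k,\tag{A.4}$$
where
$$n_k:=r\langle\mathbb E_kg_k-g_k,a_k-a^\circ\rangle+\tfrac12r^{3/2}\|g_k\|^2.$$

Set $n_k:=0$ for $k\ge k^*$. Apply Doob's $L^2$ inequality to the first part of $n_k$, and take the mean of the second. This gives
$$\mathbb E\max_{k\le T}\Big|\sum_{i<k}n_i\Big|\le\mathsf p\,(r\sqrt T+r^{3/2}T)\le\mathsf p\,\vartheta\sqrt r\le\epsilon\delta/8.$$
With probability at least $1-\delta$, the maximum is therefore at most $\epsilon/8$. On this event, summation by parts gives $|\sum_{i<k}(1-r)^{k-1-i}n_i|\le\epsilon/4$.

Unrolling (A.4), we obtain
$$\Delta_k\le(1-r)^k\Delta_0+3\epsilon/4\qquad\text{for all }k\le\min\{k^*,T\}.$$
Since $\Delta_0\ge0$, this rules out $k^*\le T$. Finally, $(1-r)^T\Delta_0\le2\kappa^2e^{-\vartheta}=\epsilon/4$. ∎

### A.4 Proof of Theorem 3.4

In this proof, subscripts denote lags and $\|\cdot\|_\infty$ is the supremum norm on the unit circle. Write $X^{<t}$ for the truncation of $X$ to lags below $t$, and $X^*:=\sum_tX_t^\top z^t$.

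Put $\alpha:=1-\gamma$ and $P:=(\Pi^\gamma)^{<N}$. By the Cauchy–Schwarz inequality,
$$\sum_{j\ge k}\|P_j\|\le\beta\gamma^k/\sqrt\alpha.\tag{A.5}$$
The map $X\mapsto X^\gamma$ preserves products and inverses. Hence
$$P\equiv\Gamma^\gamma(I-K^\gamma G^\gamma)^{-1}[I,-K^\gamma],\qquad P^2\equiv P,\qquad(\Pi^\circ)^\gamma P\equiv P.$$
The first relation shows that the constraint $U\equiv VK^\gamma$ is equivalent to $\Theta\equiv\Theta P$. Let $\mathcal R$ be the linear space of $m\times d$ polynomials in $z^{-1}$ of degree below $N$ that satisfy this constraint. It contains $(XP)^{<N}$ for every time-invariant causal $X$ of size $m\times d$.

**Orthogonality.** The space $\mathcal R$ is closed under left multiplication by constant matrices. Optimality in (3.4) therefore gives
$$\sum_t\Theta_t\Delta_t^\top=0\qquad\text{for all }\Delta\in\mathcal R\text{ with }\Delta_0=0.\tag{A.6}$$
We draw two consequences.

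- Taking $\Delta=(z^{-j}\Theta)^{<N}$ for $j\ge1$ shows that $\Theta\Theta^*$ is a constant matrix $\Sigma$. Since $V_0=I$, we have $\Sigma\succeq I$.
- Taking $\Delta=(z^{-j}SP)^{<N}$ for $j\ge1$ and arbitrary constant $S$ shows that $P\Theta^*$ is causal.

Replace $\Theta$ by $\Sigma^{-1/2}\Theta$. This preserves the controller, (A.6) and the causality of $P\Theta^*$. Now $\Theta\Theta^*=I$ and $\sum_t\|\Theta_t\|_F^2=m$.

**The tail of $\Theta$ is small.** For $1\le t\le N$, let
$$\omega_t:=\frac{\beta}{\sqrt\alpha}\sum_{i<t}\gamma^{t-i}\|\Theta_i\|_F.$$
The product $\Theta^{<t}P$ agrees with $\Theta$ at lags below $t$. By (A.5), the Frobenius norms of its other coefficients sum to at most $\omega_t$.

Its truncation $(\Theta^{<t}P)^{<N}$ belongs to $\mathcal R$ and has the same leading coefficient as $\Theta$. By (A.6), its sum of squares is at least that of $\Theta$. Therefore
$$\sum_{j\ge t}\|\Theta_j\|_F^2\le\omega_t^2.$$
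Young's convolution inequality gives $\sum_t\omega_t^2\le m\beta^2/\alpha^3$. Choosing the best $t\le N/2$, we get
$$\sum_{j\ge N/2}\|\Theta_j\|_F^2\le\frac{2m\beta^2}{\alpha^3N}.$$
Split the sum defining $\omega_N$ at $N/2$, and apply the Cauchy–Schwarz inequality to each part. For $c_0$ large,
$$\|\Theta P-\Theta\|_\infty\le\omega_N\le\frac{\beta\sqrt m}{\alpha}\Big(\frac{\sqrt2\,\beta}{\alpha^{3/2}\sqrt N}+\gamma^{N/2}\Big)\le\frac18.\tag{A.7}$$

**The range of $P$ is close to the graph of the plant.** The difference $(\Pi^\circ)^\gamma P-P$ is the part of $(\Pi^\circ\Pi^{<N})^\gamma$ at lags at least $N$. Its norm is at most $\gamma^N\beta^2\sqrt N\le1/8$.

Also, $\|\Pi^\circ-(\Pi^\circ)^\gamma\|_\infty\le\alpha\sum_tt\|\Pi^\circ_t\|\le\alpha\beta$. With (A.5), we obtain
$$\|\Pi^\circ P-P\|_\infty\le\tfrac18+\beta^2\sqrt\alpha=\tfrac38.\tag{A.8}$$

**Stability.** The operator $\Psi:=\Pi^\circ P\Theta^*$ is causal and stable, and $\|\Psi\|_\infty\le\beta^2/\sqrt\alpha=4\beta^4$. We have
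$$\Theta\Psi-I=\Theta(\Pi^\circ P-P)\Theta^*+(\Theta P-\Theta)\Theta^*.$$
By (A.7) and (A.8), this has norm at most $1/2$. Thus $\Theta\Psi$ has a causal stable inverse of norm at most $2$.

Because of its left factor $\Pi^\circ$, we can write $\Psi=\Gamma\Psi'$ with $\Psi'$ square and causal. Since $\Theta\Psi=(\Theta\Gamma)\Psi'$ is invertible, so is $\Psi'$. Therefore
$$\Pi_\Theta=\Psi(\Theta\Psi)^{-1}\Theta,$$
which is stable and has norm at most $8\beta^4$. ∎

### A.5 Proof of Corollary 3.5

We first show that $\Phi$ and $\Pi$ are affine functions of each other, with coefficients bounded uniformly in $N$. Solving the loop equations gives
$$\Pi=E+\begin{bmatrix}0&I\\C&0\end{bmatrix}\Phi\begin{bmatrix}B&0\\0&-I\end{bmatrix}.\tag{A.9}$$

For the converse, let $\Pi^\circ$ be the closed loop of $K^\circ$. Let $\zeta^\circ=S(w,v)$ be its signal $(u,y)$, and let $\zeta$ be the signal under another controller with the same disturbances.

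The difference $\zeta-\zeta^\circ=(\tilde u,\tilde y)$ lies in the range of $\Gamma$, and $\Pi\zeta=\Pi^\circ\zeta^\circ=0$. Hence
$$\zeta-\zeta^\circ=\Pi(\zeta-\zeta^\circ)=-(\Pi-\Pi^\circ)\zeta^\circ.$$
The difference of the states is the state response of the $K^\circ$ loop to the disturbances $(B\tilde u,-\tilde y)$. Indeed, under those disturbances the measured output is zero and $K^\circ$ applies no input. It follows that
$$\Phi=\Phi^\circ-F(\Pi-\Pi^\circ)S,\tag{A.10}$$
where $F$ and $S$ are causal operators built from $\Phi^\circ$, $B$ and $C$. Their norms are $\operatorname{poly}(\kappa_0,\tau)$.

By (A.9) and (A.10), there is a known $\chi=\operatorname{poly}(\kappa_0,\tau)$ such that, for every $N\le\infty$:

- $J_N$ is a convex, $\chi$-Lipschitz function of $\Pi$;
- $\|\Pi\|\le\chi(1+J_N)$;
- $J_N(K^\circ)\le\chi$ and $\|\Pi^\circ_t\|\le\chi e^{-t/\tau}$.

Choose $\beta=\operatorname{poly}(d,\kappa_0,\tau)$ at least as large as $\sum_t(1+t)\chi e^{-t/\tau}$ and $\sqrt d\,\chi(\chi+2)$. Choose the smallest $N$ allowed by Theorem 3.4.

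First, run Algorithm 1 in the time-invariant finite-horizon setting, from the zero controller, with accuracy $1$ and failure probability $\delta/2$. The initial cost is at most $N\kappa_0^N$, so Assumption 2.1 holds with $\log\kappa=\operatorname{poly}(d,\kappa_0,\tau)$. The output satisfies $J_N\le\chi+1$, and hence $\sum_{t<N}\|\Pi_t\|^2\le d\|\Pi\|^2\le\beta^2$.

Second, solve (3.4). By Theorem 3.4 and (A.10), the result is stabilizing and has cost $J_\infty\le\operatorname{poly}(d,\kappa_0,\tau)$.

Third, run Algorithm 1 on the infinite horizon from this policy, with accuracy $\epsilon$ and failure probability $\delta/2$. Conditions (A1) and (A2) hold with $\kappa=\operatorname{poly}(d,\kappa_0,\tau)$. If the starting policy is already better than $K^\circ$, the conclusion follows because the cost never increases. Otherwise (A3) holds, and Theorem 3.2 applies. In both runs, Theorem 3.2 gives the stated complexity bounds. ∎
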